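# A SHORT PROOF THAT THE ERROR SUM OF GENERAL COMPUTABLE PREDICTIONS IS RANDOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a binary sequence be drawn from a computable measure. A theorem of Miyabe states that the total expected Kullback–Leibler error of every sufficiently general computable prediction is a finite left-c.e. Martin-Löf random real. We give a short elementary proof, by showing that the error remaining after $n$ rounds is at least a constant times the $n$th tail of Chaitin's $\Omega$. The proof uses no Radon–Nikodym derivatives or martingales, and it avoids an identity in the original argument that does not hold as printed.

**§1. Introduction.** In Solomonoff's theory of induction [8], a predictor reads a sequence drawn from an unknown computable measure $\mu$ and forecasts each bit using a measure $\xi$. If $\xi$ dominates $\mu$, the expected errors have a finite sum $D_\infty(\mu\|\xi)$. How fast does this sum converge?

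Miyabe [6, Theorem 4.1], strengthening his earlier work [5], answered that $D_\infty(\mu\|\xi)$ is Martin-Löf random for every sufficiently general computable $\xi$. This article gives a simpler proof of that theorem, with no additional hypotheses (Theorem 4.1).

The idea is that a prediction pays for the mass it puts on a $\mu$-null set (Lemma 3.1). If that mass is spread over the strings of length $n$ in proportion to $\mu$, the payment is still due after round $n$ (Proposition 3.2). For sufficiently general $\xi$, this gives a constant $c$ such that

$$\Omega-\Omega_n\le c\,\bigl(D_\infty(\mu\|\xi)-D_n(\mu\|\xi)\bigr)\qquad\text{for all }n, \tag{1}$$

where $(\Omega_n)$ approximates a left-c.e. random real $\Omega$. Randomness then passes from $\Omega$ to the error sum.

The only earlier proof we know is the one in [6]. It identifies $D_\infty$ with an integral, using martingale convergence, uniform integrability and Vitali's theorem. It then computes a Radon–Nikodym derivative, shows that suitable $C^1$ maps preserve randomness, and decomposes the integral. Inequality (1) replaces all of these steps, the last of which needs a correction (Remark 4.3).

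We keep two ingredients. The measure witnessing "sufficiently general" is Miyabe's mixture [6, Lemma 4.3], with a shorter construction of its atoms. The passage from (1) to randomness is Solovay's argument [9], as presented in [1, Section 3]. Both are proved below, so the only result on randomness that we assume is the existence of $\Omega$.

**§2. Preliminaries.**

**2.1. Notations.** The letters $\sigma,\tau$ range over finite binary strings and $X$ over $\{0,1\}^{\mathbb N}$. We write $X_{\le n}$ for the first $n$ bits of $X$, and $[\sigma]$ for the set of sequences extending $\sigma$. All measures are probability measures on $\{0,1\}^{\mathbb N}$. We abbreviate $\mu([\sigma])$ to $\mu(\sigma)$ and write $\mathbf 1_X$ for the point mass at $X$.

A measure $\xi$ *dominates* $\nu$ if some positive integer $c$ satisfies $\nu(\sigma)\le c\,\xi(\sigma)$ for all $\sigma$. Taking limits along $X$ then gives $\nu(\{X\})\le c\,\xi(\{X\})$. Hence $\nu(A)\le c\,\xi(A)$ for every countable set $A$.

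**2.2. Computability and randomness.** A measure $\mu$ is *computable* if $\mu(\sigma)$ is computable uniformly in $\sigma$. Following [6], a property holds for *all sufficiently general* computable measures if, for some computable measure $\nu$, it holds for every computable measure dominating $\nu$.

A real is *left-c.e.* if it is the limit of a non-decreasing computable sequence of rationals, or equivalently of uniformly computable reals. A real $\alpha$ is *ML-random* unless some algorithm, given a rational $\delta>0$, enumerates rational open intervals of total length at most $\delta$ that cover $\alpha$. This is the covering form of the usual definition by tests.

There is a left-c.e. ML-random real $\Omega\in(0,1)$ (Chaitin [2]; see also [1, Section 3]). We fix one, together with a computable sequence of rationals $0=\Omega_0<\Omega_1<\cdots$ converging to it.

**2.3. Prediction errors.** We use the following notation only for pairs of measures such that $\mu(\sigma)>0$ implies $\xi(\sigma)>0$. Strings of $\mu$-measure zero contribute $0$ to the sums in this subsection. With $\mu(i|\sigma)=\mu(\sigma i)/\mu(\sigma)$, put

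$$d_\sigma(\mu\|\xi)=\sum_{i\in\{0,1\}}\mu(i|\sigma)\ln\frac{\mu(i|\sigma)}{\xi(i|\sigma)},\qquad D_n(\mu\|\xi)=\sum_{|\sigma|<n}\mu(\sigma)\,d_\sigma(\mu\|\xi).$$

Since $d_\sigma\ge0$, the sequence $D_n(\mu\|\xi)$ is non-decreasing. Its limit is the *error sum* $D_\infty(\mu\|\xi)$.

If $h(\sigma)=\mu(\sigma)\ln(\mu(\sigma)/\xi(\sigma))$, then $\mu(\sigma)d_\sigma=h(\sigma0)+h(\sigma1)-h(\sigma)$. Telescoping gives the familiar finite chain rule

$$D_n(\mu\|\xi)=\sum_{|\sigma|=n}\mu(\sigma)\ln\frac{\mu(\sigma)}{\xi(\sigma)}. \tag{2}$$

**§3. Errors caused by null sets.** This section involves no computability. The first lemma is a weak form of the classical data-processing inequality for KL divergence. We prove it by the standard device of writing the divergence as a sum of non-negative terms, as in Csiszár [3].

LEMMA 3.1. *If $N$ is countable and $\mu(N)=0$, then $D_\infty(\mu\|\rho)\ge\rho(N)$.*

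PROOF. Let $\varphi(a,b)=a\ln(a/b)-a+b$, with $\varphi(0,b)=b$. Since $\ln x\ge1-1/x$, we have $\varphi\ge0$. Both measures have total mass $1$, so (2) gives

$$D_m(\mu\|\rho)=\sum_{|\tau|=m}\varphi\bigl(\mu(\tau),\rho(\tau)\bigr).$$

Let $F\subseteq N$ be a finite set of points of positive $\rho$-measure. For large $m$, these points have distinct prefixes of length $m$. Dropping all other terms, we get

$$D_m(\mu\|\rho)\ge\sum_{X\in F}\varphi\bigl(\mu(X_{\le m}),\rho(X_{\le m})\bigr).$$

For $X\in F$, we have $\mu(X_{\le m})\to0$ and $\rho(X_{\le m})\to\rho(\{X\})>0$. So the right side tends to $\rho(F)$. Now take the supremum over $F$. ⊣

To bound the error made after round $n$, we apply the lemma to the prediction that uses $\mu$ for $n$ rounds and $\xi$ afterwards.

PROPOSITION 3.2. *Let $\xi$ dominate $\mu$, and let $N$ be countable with $\mu(N)=0$. Suppose that $\varepsilon\ge 0$ and that $\xi(N\cap[\sigma])\ge\varepsilon\mu(\sigma)$ for all $\sigma$ of length $n$. Then*

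$$D_\infty(\mu\|\xi)-D_n(\mu\|\xi)\ge\varepsilon.$$

PROOF. Let $S=\{\sigma:|\sigma|=n,\ \mu(\sigma)>0\}$, and define a probability measure $\rho$ by

$$\rho(A)=\sum_{\sigma\in S}\frac{\mu(\sigma)}{\xi(\sigma)}\,\xi(A\cap[\sigma]).$$

If $\tau$ extends $\sigma\in S$ and $\mu(\tau)>0$, then $\rho(\tau)>0$ and

$$\ln\frac{\mu(\tau)}{\rho(\tau)}=\ln\frac{\mu(\tau)}{\xi(\tau)}-\ln\frac{\mu(\sigma)}{\xi(\sigma)}.$$

By (2), it follows that $D_m(\mu\|\rho)=D_m(\mu\|\xi)-D_n(\mu\|\xi)$ for all $m\ge n$. Lemma 3.1 now gives

$$D_\infty(\mu\|\xi)-D_n(\mu\|\xi)=D_\infty(\mu\|\rho)\ge\rho(N)\ge\varepsilon\sum_{\sigma\in S}\frac{\mu(\sigma)^2}{\xi(\sigma)}\ge\varepsilon.$$

The last step holds because $\mu(\sigma)^2/\xi(\sigma)\ge2\mu(\sigma)-\xi(\sigma)$, and these lower bounds sum to at least $1$ over $S$. ⊣

**§4. Rate of convergence.**

**4.1. Randomness of the error sum.**

THEOREM 4.1 (Miyabe [6, Theorem 4.1]). *For every computable measure $\mu$ there is a computable measure $\nu$ such that, whenever a computable measure $\xi$ dominates $\nu$, the error sum $D_\infty(\mu\|\xi)$ is finite, left-c.e. and ML-random.*

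We first construct $\nu$ so that Proposition 3.2 applies at every length $n$. With probability $\Omega_{k+1}-\Omega_k$, it imitates $\mu$ for $k$ bits and from then on chooses bits that $\mu$ finds unlikely, as in Putnam's diagonal argument [7]. With the remaining probability it imitates $\mu$ forever.

LEMMA 4.2. *For every computable measure $\mu$ there are a countable set $N$ with $\mu(N)=0$ and a computable measure $\nu$ dominating $\mu$ such that*

$$\nu(N\cap[\sigma])\ge(\Omega-\Omega_{|\sigma|})\,\mu(\sigma)\qquad\text{for all }\sigma. \tag{3}$$

PROOF. Given $\tau$, search for a bit $g(\tau)$ with

$$\mu(\tau g(\tau))<\tfrac12\mu(\tau)+2^{-|\tau|}.$$

Such a bit exists and the inequality is semidecidable, so this defines a total computable function $g$. Let $Z^\tau$ be the sequence obtained from $\tau$ by repeatedly appending the value of $g$ at the current string. Taking limits along $Z^\tau$ gives $\mu(\{Z^\tau\})\le\frac12\mu(\{Z^\tau\})$. Hence $N=\{Z^\tau:\tau\in\{0,1\}^*\}$ is $\mu$-null.

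Put $z_k=\Omega_{k+1}-\Omega_k$ and

$$\nu=(1-\Omega)\,\mu+\sum_\tau z_{|\tau|}\,\mu(\tau)\,\mathbf 1_{Z^\tau}.$$

This is a probability measure because $\sum_{k\ge0} z_k=\Omega$, and it dominates $\mu$ because $\Omega<1$.

Let $|\sigma|=n$. For $|\tau|\ge n$, we have $Z^\tau\in[\sigma]$ exactly when $\tau$ extends $\sigma$. So the terms with $|\tau|\ge n$ give $[\sigma]$ the mass $\sum_{k\ge n}z_k\mu(\sigma)=(\Omega-\Omega_n)\mu(\sigma)$, all of it on $N$. This proves (3). It also shows that

$$\nu(\sigma)=(1-\Omega_n)\,\mu(\sigma)+\sum_{|\tau|<n,\ Z^\tau\in[\sigma]}z_{|\tau|}\,\mu(\tau),$$

so $\nu$ is computable. ⊣

PROOF OF THEOREM 4.1. Take $\nu$ and $N$ from Lemma 4.2, and let $\xi$ be a computable measure dominating $\nu$. Choose an integer $c\ge1$ such that $\nu(\sigma)\le c\,\xi(\sigma)$ and $\mu(\sigma)\le c\,\xi(\sigma)$ for all $\sigma$. Write $D_n=D_n(\mu\|\xi)$ and $D=D_\infty(\mu\|\xi)$.

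*$D$ is finite and left-c.e.* By (2), $D\le\ln c$, so it suffices to compute the terms of (2) uniformly. Put $a=\mu(\sigma)$. The term $a\ln(a/\xi(\sigma))$ lies between $a\ln a$ and $a\ln c$, so its absolute value is at most $c\sqrt a$. Given a precision $\delta>0$, we can eventually verify either $a>0$ or $c\sqrt a<\delta$. In the first case $\xi(\sigma)>0$ and we evaluate the term directly. In the second case we output $0$.

*$D$ is ML-random.* By (3) and domination, Proposition 3.2 applies for each $n$ with $\varepsilon=(\Omega-\Omega_n)/c$. This proves (1):

$$0\le\Omega-\Omega_n\le c\,(D-D_n).$$

Suppose that $D$ is not ML-random. Given $\delta$, enumerate rational open intervals of total length at most $\delta/(2c)$ that cover $D$. For each such interval $I$, of length $|I|$, search in parallel for an $n$ with $D_n\in I$. For the first $n$ found, if any, output the interval

$$(\Omega_n-c|I|,\ \Omega_n+c|I|).$$

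The output intervals have total length at most $\delta$. Some $I$ contains $D$, and its search succeeds because $D_n\to D$. For the $n$ found we have $D-D_n<|I|$, so the corresponding output interval contains $\Omega$. This contradicts the randomness of $\Omega$. ⊣

**4.2. Comparison with the original argument.** The following remarks are not needed for the proof.

REMARK 4.3. The proof in [6] first shows that $D_\infty(\mu\|\nu)=-\ln(1-\Omega)$ is random. It then passes to a measure $\xi$ dominating $\nu$ through the identity, in our notation,

$$D_\infty(\mu\|\xi)=D_\infty(\mu\|\nu)+\frac{1}{1-\Omega}\,D_\infty(\nu\|\xi).$$

This would imply $D_\infty(\mu\|\xi)\ge D_\infty(\mu\|\nu)$. However, $\xi=(\mu+\nu)/2$ dominates $\nu$ and satisfies $\xi(\sigma)\ge\sqrt{\mu(\sigma)\nu(\sigma)}$, so (2) gives

$$D_\infty(\mu\|\xi)\le\tfrac12D_\infty(\mu\|\nu)<D_\infty(\mu\|\nu).$$

The identity fails because $d\mu/d\nu$ equals $1/(1-\Omega)$ only off $N$, while $\nu(N)=\Omega>0$. As the proof above shows, the theorem and Miyabe's choice of $\nu$ are nevertheless correct.

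REMARK 4.4. For computable $\xi$, inequality (1) is an explicit Solovay reduction of $\Omega$ to the error sum (see [4, Chapter 9]). Its proof does not use the computability of $\xi$. It therefore bounds the remaining error at every round for every measure dominating $\nu$, computable or not.

## REFERENCES

[1] L. Bienvenu and A. Shen, *Random semicomputable reals revisited*, 2011, arXiv:1110.5028.

[2] G. J. Chaitin, *A theory of program size formally identical to information theory*. ***Journal of the ACM***, vol. 22 (1975), pp. 329–340.

[3] I. Csiszár, *Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems*. ***The Annals of Statistics***, vol. 19 (1991), pp. 2032–2066.

[4] R. G. Downey and D. R. Hirschfeldt, ***Algorithmic Randomness and Complexity***, Springer, New York, 2010.

[5] K. Miyabe, *Computable prediction*, ***Artificial General Intelligence (AGI 2019)***, Lecture Notes in Computer Science, vol. 11654, Springer, Cham, 2019, pp. 137–147.

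[6] K. Miyabe, *Rate of convergence of computable predictions*. ***The Journal of Symbolic Logic***, DOI:10.1017/jsl.2025.10155.

[7] H. Putnam, *"Degree of confirmation" and inductive logic*, ***The Philosophy of Rudolf Carnap*** (P. A. Schilpp, editor), Open Court, La Salle, IL, 1963, pp. 761–783.

[8] R. J. Solomonoff, *Complexity-based induction systems: Comparisons and convergence theorems*. ***IEEE Transactions on Information Theory***, vol. 24 (1978), pp. 422–432.

[9] R. M. Solovay, *Draft of a paper (or series of papers) on Chaitin's work*, unpublished manuscript, 1975.
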